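\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\hP}{\hat{\mathbb P}}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\D}{\mathbb D}
\newcommand{\V}{\mathbf V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\les}{\lesssim}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{\bf Total variation coupling and Wasserstein asymptotics for empirical measures of non-symmetric diffusions on closed manifolds}
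\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a divergence-free vector field to the generator of a symmetric diffusion on a closed $d$-dimensional manifold preserves the invariant measure. We show that it also preserves almost all of the empirical measure: when optimally coupled, the empirical measures of the two diffusions at time $T$ are at expected total variation distance $T^{-1/2+o(1)}$ if $d\le 6$, and $T^{-2/(d-2)+o(1)}$ if $d\ge 6$. We deduce the exact asymptotics of the amount by which the field lowers the expected quadratic Wasserstein cost in dimensions four and five.
\end{abstract}

\section{Introduction and main results}

Let $M$ be a connected closed Riemannian manifold of dimension $d$, with distance $\rho$. Fix a smooth function $V$ for which $\mu:=\e^V\vol$ has mass one, and a smooth vector field $Z\not\equiv0$ with $\mathrm{div}_\mu Z=0$. We compare the diffusions generated by
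$$\hat L:=\Delta+\nabla V\,\nabla\qquad\text{and}\qquad L:=\hat L+Z.$$
Both have invariant measure $\mu$, and the first is symmetric. Their semigroups are $\hat P_t$ and $P_t$, and the expectations for the process $X$ started at $x$ are $\hE^x$ and $\E^x$. The superscript is omitted when $X$ is stationary. Our object is the empirical measure
$$\mu_T:=\frac1T\int_0^T\delta_{X_t}\,\dd t,\qquad T>0.$$

For either generator, the quadratic Wasserstein cost $\E^x[\W_2^2(\mu_T,\mu)]$ has order $1/T$ if $d\le3$, order $(\log T)/T$ if $d=4$, and order $T^{-2/(d-2)}$ if $d\ge5$, see \cite{WZ,W,WWZ}. The effect of $Z$ is measured by the gain
$$\Gamma_T(x,y):=\hE^x[\W_2^2(\mu_T,\mu)]-\E^y[\W_2^2(\mu_T,\mu)].$$
Let $(\lambda_i)_{i\ge1}$ be the positive eigenvalues of $-\hat L$, with orthonormal eigenfunctions $\phi_i$, and put $\V(\phi):=\int_0^\infty\mu(\phi P_t\phi)\,\dd t$ for centered $\phi$. When $d\le 3$, the limits computed in \cite{WZ,W} give
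\begin{equation}\label{eq:series}
\lim_{T\to\infty}T\,\Gamma_T(x,y)=\mathsf g(L):=\sum_{i=1}^\infty\frac{2\V(Z\phi_i)}{\lambda_i^3}.
\end{equation}
When $d=4$, Trevisan, Wang and Zhu \cite{TWZ} proved that
\begin{equation}\label{eq:TWZ}
T\,\E^x[\W_2^2(\mu_T,\mu)]=\frac{\vol(M)}{8\pi^2}\log T+O\big(\sqrt{\log T\,\log\log T}\big).
\end{equation}
They attribute the absence of $Z$ from the leading term to the convergence of the series in \eqref{eq:series}. Its sum is too small to be seen in \eqref{eq:TWZ}. For $d\ge5$, the leading term is expected to be described by Brownian interlacements \cite{MT}.

We ask whether this insensitivity to $Z$ is a feature of the Wasserstein cost or of the random measure itself: how much of the mass of $\mu_T$ has to be changed in order to remove the drift? Write $\|\nu\|:=|\nu|(M)$ for the total variation norm, and set
$$D_T:=\inf \E\,\|\mu_T-\hat\mu_T\|,$$
where the infimum runs over all couplings of the empirical measures $\mu_T$ and $\hat\mu_T$ of the stationary diffusions generated by $L$ and $\hat L$.

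For $d\ge4$ it is not evident that $D_T$ tends to zero. The trajectory is then a simple arc, so $\mu_T$ determines it up to time reversal. In particular $\mu_T$ determines $|T^{-1}\int_0^T\langle Z,\circ\,\dd X_t\rangle|$, which tends to $\mu(|Z|^2)$ for $L$ and to $0$ for $\hat L$. The two laws are therefore asymptotically singular. Nevertheless, the two arcs can be made to overlap almost entirely.

\begin{theorem}\label{T1}
Let $\beta:=1/2$ if $d\le6$, and $\beta:=2/(d-2)$ if $d\ge6$. For every $\eta>0$,\footnote{We write $f\les g$ or $f=O(g)$ if $|f|\le Cg$ for all large $T$. The constants $c,C\in(0,\infty)$ and the threshold for $T$ depend only on $M,V,Z,\eta$, unless stated otherwise.}
$$T^{-\beta-\eta}\les D_T\les T^{-\beta+\eta}.$$
\end{theorem}

This coupling is accurate enough to cancel the leading terms of the two Wasserstein costs without identifying them. The series \eqref{eq:series} has a positive sum and converges precisely when $d\le5$ (Lemma \ref{lem:V}). We show that it gives the gain throughout this range.

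\begin{theorem}\label{T2}
Let $\eta>0$. Uniformly in $x,y\in M$,
$$
\Gamma_T(x,y)=\begin{cases}
\mathsf g(L)\,T^{-1}+O(T^{-3/2+\eta})&\text{if }d=4,\\
\mathsf g(L)\,T^{-1}+O(T^{-7/6+\eta})&\text{if }d=5,\\
O(T^{-4/(d-2)+\eta})&\text{if }d\ge6.
\end{cases}
$$
\end{theorem}

In dimension five, this gives the exact asymptotics, at order $1/T$, of the difference of two costs of order $T^{-2/3}$. For $d\ge6$, the effect of $Z$ is at most the square of the cost, up to a factor $T^\eta$. We do not determine its exact size in those dimensions, see Remark \ref{rem:six}.

The closest precedents of Theorem \ref{T1} that we know are the soft local time couplings of Popov and Teixeira \cite{PT}. They were used in \cite{CT} to make the ranges of two Markov chains nearly coincide, in \cite{BGP} to compare the local times of a chain that is close to equilibrium after one step with those of an i.i.d.\ sequence, and in \cite{DGRST} to compare interlacements built from walks of different lengths. Our argument is instead a dual one. It combines the splitting of Nummelin \cite{N}, the block exchanges used by Diaconis and Freedman \cite{DF}, and Lindeberg's replacement scheme.

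Theorem \ref{T2} also uses the linearization of the transport problem \cite{AST}. Section \ref{sec:lin} is close in spirit to the Euclidean large-scale regularity theory of Goldman, Huesmann and Otto \cite{GHO}, although we argue by compactness, in the manner of \cite{AL}. For i.i.d.\ samples on tori, Feng and Mordant \cite{FM} found a related phenomenon: the linearized energy governs the fluctuations of $\W_2^2$ in dimensions where it no longer gives the mean.

The proof is organized as follows. At the time scale $h\approx T^{-2/(d-2)}$, each piece of the trajectory passes close to other pieces, and they can be reconnected at small cost. In Section \ref{sec:rearr} we deduce that a Lipschitz function of the occupation measure hardly detects how a given piece continues after time $\tau$, with a gain of $(h/\tau)^{(d-2)/4}$. In Section \ref{sec:coupling} we expand the Girsanov density of the drift. The first order term vanishes by time reversal, and the others add up to about $\sum_\tau\tau(h/\tau)^{(d-2)/4}$ per unit time, with $\tau\in[h,1]$ dyadic. This sum changes behavior at $d=6$. In Section \ref{sec:lin} we show that the nonlinear part of $\W_2^2$ has a small Lipschitz constant for the total variation norm. Section \ref{sec:proofs} completes the proofs.

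Throughout, $\cM$ is the set of finite positive measures on $M$, with the weak topology. A Lipschitz function on $\cM$ is a Borel function that is Lipschitz for $\|\cdot\|$. For an interval $I$ we set $\Lambda_I:=\int_I\delta_{X_t}\dd t$, and $(\cF_t)$ is the filtration of $X$. We use the standard bounds on the heat kernel $\hat p_t$ of $\hat L$ with respect to $\mu$:
\begin{gather}
c(t\wedge1)^{-d/2}\e^{-C\rho(x,y)^2/t}\le\hat p_t(x,y)\le C(t\wedge1)^{-d/2}\e^{-c\rho(x,y)^2/t},\label{eq:heat}\\
|\nabla_x^i\nabla_y^j\hat p_t(x,y)|\le Ct^{-(d+i+j)/2}\e^{-ct-c\rho(x,y)^2/t},\qquad1\le i+j\le3.\label{eq:heatd}
\end{gather}
The kernels of $\hat L\pm Z$ also satisfy \eqref{eq:heat}.

\section{Rearrangement estimate}\label{sec:rearr}

In this section and the next, $d\ge3$ and $\eta\in(0,\beta/4)$, and we set
$$q:=1/\eta,\qquad S:=\lceil(\log T)^2\rceil,\qquad h:=T^{-2(1-2\eta)/(d-2)}.$$
Thus
\begin{equation}\label{eq:h}
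h^{d/2-1}=T^{2\eta-1},\qquad \max\{h,h^{(d-2)/4}\}=T^{-\beta(1-2\eta)}\le T^{-\beta+\eta}.
\end{equation}
The following estimate concerns the symmetric diffusion only.

\begin{proposition}\label{prop:rearr}
Let $x\in M$, $T'\ge T$ and $\tau\in(0,1]$. Let $G$ be a bounded Lipschitz function on $\cM$, and let $a\in L^q(\hP^x)$ be $\cF_S$-measurable with $\hE^x[a\,|\,\cF_\tau]=0$. Then, uniformly in these data,
$$\big|\hE^x[G(\Lambda_{[0,T']})\,a]\big|\les\|a\|_q\Big(T^\eta(h/\tau)^{(d-2)/4}\|G\|_\infty+h\Lip(G)\Big).$$
\end{proposition}

We prove it by a random rearrangement of the trajectory. The rearrangement preserves the law and almost preserves the occupation measure, while the average of $a$ over all rearrangements is small.

\subsection{Exchange of two blocks}

Count time in units of $h$, writing $X(t):=X_{th}$ and $N:=\lceil S/h\rceil$. The Voronoi cells of a maximal $\sqrt h$-separated set give a Borel partition of $M$ into cells $Q$ of diameter at most $2\sqrt h$, with $ch^{d/2}\le\mu(Q)\le Ch^{d/2}$. By \eqref{eq:heat}, there is $c_0\in(0,1)$ such that $\mu(Q)\hat p_h\ge c_0$ on $Q\times Q$.

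Given $X$, mark the integers $n\ge1$ independently. If $X(n-1)$ and $X(n)$ lie in the same cell $Q$, then $n$ is marked with probability
$$\frac{c_0}{\mu(Q)\,\hat p_h(X(n-1),X(n))},$$
and if it is marked we call it a \emph{$Q$-time}. Otherwise $n$ is not marked. The marked path is Markov. Given its past up to $n-1$, with $X(n-1)\in Q$, the integer $n$ is marked with probability $c_0$. In that case $X(n)$ has law $\mu(\cdot\,|\,Q)$, and the path on $[n-1,n]$ is a diffusion bridge between its endpoints.

Let $s$ be a finite marked time such that each event $\{s=l\}$ depends only on the marks of $1,\dots,l$, and let $Q$ be the cell of $X(s)$. Given integers $n,i\ge1$, let $\sigma$ be the $i$-th $Q$-time strictly after $s+n$, and let $\sigma^+$ be the $i$-th $Q$-time strictly after $\sigma+n$. The \emph{exchange with parameters $(s,n,i)$} interchanges the pieces of marked path on $[s,\sigma-1]$ and on $[\sigma,\sigma^+-1]$, and replaces the three adjacent steps by fresh marked bridges. It does not alter the path before $s-1$ or after $\sigma^+$.

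Finally, put $w(y,y'):=(1+\rho(y,y')^2/h)^{1-d/2}\le1$.

\begin{lemma}\label{lem:exch}
The following hold for large $T$.
\begin{enumerate}
\item[(i)] An exchange preserves the law of the marked path.
\item[(ii)] Starting from $y$, the expected number of $Q$-times in $[1,N]$ is at most $CSw(y,y')$ for every $y'\in Q$. Moreover, $\hat P_tw(\cdot,y')\le C(h/t)^{d/2-1}$ for $t\le1$.
\item[(iii)] From any starting point, the first $Q$-time exceeds $ST^{1-2\eta}/h$ with probability at most $C\e^{-cS}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Whether $l$ is a $Q$-time is decided by $X(l-1)$ and the mark of $l$. Condition on $s$ and on the marked path up to $s-1$. The pieces on $[s,\sigma-1]$, $[\sigma,\sigma^+-1]$ and $[\sigma^+,\infty)$ are then independent, and each starts from $\mu(\cdot\,|\,Q)$. The first two are stopped by the same rule, so they have the same law. Given all the pieces, the three remaining steps are independent marked bridges. This description is invariant under the exchange.

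(ii) By \eqref{eq:heat}, the expected number is at most
\begin{equation}\label{eq:green}
C\sum_{n=1}^N\Big(n^{-d/2}\e^{-c\rho(y,y')^2/(nh)}+h^{d/2}\Big)\le Cw(y,y')+CSh^{d/2-1},
\end{equation}
and $w\ge ch^{d/2-1}$. The second assertion follows from $w\le h^{d/2-1}\rho^{2-d}$ and \eqref{eq:heat}, by splitting the integral at distance $\sqrt t$ from $y'$.

(iii) From any point, the expected number of $Q$-times in $[1,2/h]$ is at least $ch^{d/2-1}$, because $\hat p_t\ge c$ for $t\ge1$. Given that there is one, their expected number is at most $C$, by \eqref{eq:green} and the strong Markov property. Hence there is one with probability at least $ch^{d/2-1}=cT^{2\eta-1}$. Now apply this to successive intervals.
\end{proof}

\subsection{Averaging over the exchanges}

\begin{proof}[Proof of Proposition \ref{prop:rearr}]
Set
$$k:=\lceil1/\eta\rceil+2,\quad m:=\lceil T^\eta\rceil,\quad \ell:=\Big\lfloor\frac\tau{2kh}\Big\rfloor,\quad n_j:=3^j\Big\lfloor\frac{T}{3^{k+1}h}\Big\rfloor,\quad\theta:=\Big(\frac h\tau\Big)^{d/2-1}.$$
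Note that $\theta\ge1/T$, and that $N\le n_1$ for large $T$. If $\ell<S$, then $T^\eta\theta^{1/2}\ge1$ for large $T$ and there is nothing to prove. We assume $\ell\ge S$. In this proof, $\PP$ and $\E$ refer to the marked path under $\hP^x$ together with all auxiliary randomness.

\medskip\noindent\emph{Step 1: the rearrangement.}
Let $i_1,\dots,i_k$ be independent and uniform on $\{1,\dots,m\}$. Put $X^0:=X$ and $s_0:=0$. For $j=1,\dots,k$, let $s_j$ be the first marked time of $X^{j-1}$ strictly after $s_{j-1}+\ell$. Let $X^j$ be obtained from $X^{j-1}$ by the exchange with parameters $(s_j,n_j,i_j)$. Denote the corresponding cell and times by $Q_j,\sigma_j,\sigma_j^+$, and put $y_j:=X^{j-1}(s_j)\in Q_j$. Each fresh bridge is sampled as a measurable function of its endpoints and of an independent uniform variable. We call these uniform variables and the $i_j$ the auxiliary variables.

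The $j$-th exchange does not alter the marks up to $s_j$, so $s_1,\dots,s_{j+1}$ can be read from the marks of $X^j$. By Lemma \ref{lem:exch}(i) and induction, every $X^j$ has the law of $X$. Define
\begin{align*}
E_j&:=\{s_l\le s_{l-1}+\ell+S\text{ for all }l\le j\}\cap\{\sigma_l^+\le n_{l+1}\text{ for all }l<j\},\\
E&:=E_k\cap\{\sigma_k^+\le n_{k+1}\}.
\end{align*}
On $E_j$ we have $s_j\le2k\ell\le\tau/h$. Each condition on $s_l$ fails with probability $(1-c_0)^S$. By Lemma \ref{lem:exch}(iii), outside an event of probability $Cm\e^{-cS}$,
$$\sigma_j^+\le s_j+2n_j+2mST^{1-2\eta}/h,$$
and the right side is at most $3n_j=n_{j+1}$ when $s_j\le1/h$ and $T$ is large. Hence $\PP(E^c)\le1/T\le\theta$ for large $T$.

On $E$, all exchanges take place before step $T/h$, and each changes $\Lambda_{[0,T']}$ by at most $6h$ in norm. Regard $G$ and $a$ as Borel functions of the path, and put $\tilde a:=a(X^k)1_{E_k}$. Since $\E[G(X)a(X)]=\E[G(X^k)a(X^k)]$, we obtain
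\begin{equation}\label{eq:step1}
\big|\E[G(X)a(X)]-\E[G(X)\tilde a]\big|\le\big(6kh\Lip(G)+2\theta^{1/2}\|G\|_\infty\big)\|a\|_q.
\end{equation}
Run the construction a second time on the same marked path $X$, with independent auxiliary variables, and denote the resulting objects by primes. Given the marked path, $\tilde a$ and $\tilde a'$ are i.i.d. Therefore
\begin{equation}\label{eq:replica}
|\E[G(X)\tilde a]|\le\|G\|_\infty\,\E[\tilde a\tilde a']^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the two runs rarely use the same part of $X$.}
Let $\cH_n$ be generated by the marked path $X$ up to step $n$ and by the auxiliary variables of both runs. By induction on $j$, we have $E_j\in\cH_{n_j}$, and on $E_j$ the path $X^{j-1}$ is $\cH_{n_j}$-measurable on $[0,n_j]$ and equals $X$ on $[n_j,\infty)$. Indeed, if this holds for $j$, then $\sigma_j$ and $\sigma_j^+$ are read from $X$, and on $E_{j+1}$ the $j$-th exchange is completed by step $n_{j+1}$.

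It follows that, on $E_j$, the variables $s_j,y_j,Q_j$ are $\cH_{n_j}$-measurable, and $\sigma_j$ is the $i_j$-th $Q_j$-time of the \emph{original} path after $s_j+n_j$. In particular $\sigma_j$, taken to be infinite outside $E_j$, is an $(\cH_n)$-stopping time. Moreover, on $E_j$,
\begin{equation}\label{eq:follow}
X^j|_{[0,s_j]}\text{ is }\cH_{\sigma_j}\text{-measurable},\qquad X^j(s_j+t)=X(\sigma_j+t)\quad(0\le t\le N),
\end{equation}
marks included. Define
$$O_j:=E_j\cap E_j'\cap\{|\sigma_j-\sigma_j'|\le N\},\qquad w_j:=\E\big[w(y_j,y_j')1_{E_j\cap E_j'}\big].$$
We claim that
\begin{equation}\label{eq:rec}
\PP(O_j)\le\frac{CS}m\,w_j,\qquad w_{j+1}\le\PP(O_j)+CS\theta.
\end{equation}

For the first inequality we may, by symmetry, consider the case $\sigma_j\le\sigma_j'$. Condition on everything except $i_j'$. This fixes $E_j,E_j',\sigma_j,s_j'$ and $Q_j'$, and distinct values of $i_j'$ give distinct $Q_j'$-times of $X$. So the conditional probability is at most $1/m$ times the number of $Q_j'$-times of $X$ in $[\sigma_j,\sigma_j+N]$. Since $X(\sigma_j)$ and $y_j$ lie in the same cell, Lemma \ref{lem:exch}(ii) bounds the expectation of this number given $\cH_{\sigma_j}$ by $CSw(y_j,y_j')$. Here the time $\sigma_j$ itself is counted only if $Q_j=Q_j'$, in which case $w(y_j,y_j')\ge c$.

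For the second inequality, the event $O_j$ contributes at most $\PP(O_j)$. By symmetry it remains to consider $E_{j+1}\cap E'_{j+1}\cap\{\sigma_j'>\sigma_j+N\}$. On this event, by \eqref{eq:follow}, $y_{j+1}$ is read from $X$ before step $\sigma_j'$, while $y_{j+1}'=X(\sigma_j'+n)$ for some $n\in(\ell,\ell+S]$. Sum over these $n$ and apply the strong Markov property at $\sigma_j'$. As $c\tau\le nh\le1$, Lemma \ref{lem:exch}(ii) bounds the contribution by $CS\theta$. This proves \eqref{eq:rec}.

Since $w_1\le1$ and $(k-1)\eta>1$, iteration gives $w_k\le(CS/m)^{k-1}+CS\theta\le CS\theta$. Consequently $\PP(O_k)\le\theta$ for large $T$.

\medskip\noindent\emph{Step 3: orthogonality.}
The event $E_k\cap E_k'\cap\{\sigma_k'>\sigma_k+N\}$ belongs to $\cH_{\sigma_k'}$, and on it $\tilde a$ is $\cH_{\sigma_k'}$-measurable by \eqref{eq:follow}. By \eqref{eq:follow} for the second run and the strong Markov property, $\E[\tilde a'\,|\,\cH_{\sigma_k'}]$ equals there the path functional $\hE^x[a\,|\,\cF_{nh}]$, evaluated at $X'^k$ with $n=s_k'$. This vanishes almost surely, because $s_k'h\le\tau$ and $X'^k$ has law $\hP^x$. The same holds with the two runs interchanged. By H\"older's inequality,
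$$\E[\tilde a\tilde a']=\E[\tilde a\tilde a'1_{O_k}]\le\|a\|_q^2\,\theta^{1-2/q}\le\|a\|_q^2\,T^{2\eta}\theta.$$
Together with \eqref{eq:step1} and \eqref{eq:replica}, this proves the proposition.
\end{proof}

\section{Coupling of the occupation measures}\label{sec:coupling}

Let $\pi_t$ and $\hat\pi_t$ be the laws of $\Lambda_{[0,t]}$ for the stationary diffusions generated by $L$ and $\hat L$. For two laws $\pi,\pi'$ on measures of bounded mass, let $\D(\pi,\pi')$ be the infimum of $\E\|\Lambda-\Lambda'\|$ over their couplings. Thus $TD_T=\D(\pi_T,\hat\pi_T)$.

\begin{theorem}\label{T3}
For $d\ge3$ and $\eta\in(0,\beta/4)$, we have $\D(\pi_T,\hat\pi_T)\les T^{1-\beta+4\eta}$.
\end{theorem}

We use the dual formula
\begin{equation}\label{eq:dual}
\D(\pi,\pi')=\sup\{|\pi(F)-\pi'(F)|:\ \Lip(F)\le1\}.
\end{equation}
To justify it, note that $\|\nu\|$ is the increasing limit of the norms $\sup\{\nu(f):|f|\le1,\,|\nabla f|\le n\}$, each of which metrizes weak convergence on $\cM$. Apply the Kantorovich--Rubinstein theorem to each of them, and let $n\to\infty$ using the compactness of the set of couplings.

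We write $\pi*\pi'$ for the law of the sum of two independent measures with laws $\pi$ and $\pi'$. Convolution with a fixed law does not increase $\D$. The next lemma says that cutting a trajectory has bounded cost.

\begin{lemma}\label{lem:cut}
Let a process with any initial law run with generators $L_1,L_2,L_3\in\{\hat L,\hat L+Z,\hat L-Z\}$ on successive intervals of lengths $t_1,t_2,t_3\ge0$. The law of its total occupation measure is within $\D$-distance $C$ of $\pi^{(1)}*\pi^{(2)}*\pi^{(3)}$, where $\pi^{(l)}=\hat\pi_{t_l}$ if $L_l=\hat L$, and $\pi^{(l)}=\pi_{t_l}$ otherwise.
\end{lemma}

\begin{proof}
The heat kernels at time one are bounded below. By Doeblin's coupling, a diffusion started at any point can be coupled with a stationary one so that they agree after a time of bounded mean. Do this on each interval, conditionally on everything constructed before. The three stationary paths are then independent. Finally, the stationary diffusion generated by $\hat L-Z$ is the time reversal of the one generated by $L$, so their occupation measures have the same law.
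\end{proof}

We remove the drift from one short stretch at a time, in the presence of a long symmetric trajectory. The cost of this operation is
$$K(\zeta,T):=\sup_{0\le t\le\zeta}\D(\pi_t*\hat\pi_T,\ \hat\pi_t*\hat\pi_T)\le2\zeta.$$

\begin{proposition}\label{prop:boot}
Uniformly in $\zeta\ge1$,
$$K(\zeta,2T)\les1+\zeta\,T^{-\beta+3\eta}\big(1+K(\zeta,T)\big).$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T3}]
Take $\zeta=T^{\beta-4\eta}$ and $n=\lceil1/\eta\rceil$. By Proposition \ref{prop:boot}, the numbers $K_l:=K(\zeta,2^{l-n}T)$ satisfy $K_{l+1}\le C+CT^{-\eta}K_l$ for $0\le l<n$. Also $K_0\le2T$. Hence there is $T_0$ such that
$$K(t^{\beta-4\eta},t)\le C,\qquad t\ge T_0.$$
With Lemma \ref{lem:cut}, this gives
$$\D(\pi_{T-t}*\hat\pi_t,\ \pi_{T-t'}*\hat\pi_{t'})\le C\quad\text{if }T_0\le t\le t'\le\min\{T,\,t+t^{\beta-4\eta}\}.$$
One passes from $t=T_0$ to $t=T$ in $O(T^{1-\beta+4\eta})$ such steps, and $\D(\pi_T,\pi_{T-T_0}*\hat\pi_{T_0})\le2T_0$.
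\end{proof}

\subsection{Estimate of the second order terms}

From now until the end of the section, $X$ is the stationary symmetric diffusion indexed by $\R$. For a bounded interval $I$, put
$$J_I:=\frac12\int_I\langle Z(X_t),\circ\,\dd X_t\rangle,\qquad\cE_I:=\exp\Big(J_I-\frac14\int_I|Z(X_t)|^2\dd t\Big).$$
Since $\mathrm{div}_\mu Z=0$, we have $J_I=2^{-1/2}\int_I\langle Z,\dd B_t\rangle$, where $B$ is the driving Brownian motion. So $\cE_I$ is the Girsanov density that adds the drift $Z$ during $I$. Time reversal preserves $\hP$ and changes the sign of $J_I$. Hence, for the reversed process, $\cE_I$ is the Girsanov density that adds the drift $-Z$. Conditionally on the position at either endpoint of $I$,
\begin{equation}\label{eq:girs}
\|\cE_I\|_q\le C,\qquad\|\cE_I-1\|_q\le C|I|^{1/2},\qquad\text{if }|I|\le2.
\end{equation}

\begin{lemma}\label{lem:dipole}
Let $\tau\in(0,1]$, $s\in[0,2\tau]$ and $t_j:=2^j\tau$. Put $a_0:=\cE_{[0,s]}-1$, and $a_j:=\hE^x[a_0\,|\,X_{t_j}]$ for $j\ge1$. Then
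$$\|a_j\|_{L^q(\hP^x)}\le C\alpha_j,\qquad\alpha_j:=\tau\,t_j^{-1/2}\e^{-ct_j},\qquad j\ge0,\ x\in M.$$
The same holds with $-Z$ in place of $Z$.
\end{lemma}

\begin{proof}
The case $j=0$ is \eqref{eq:girs}. Let $q'$ be conjugate to $q$. We have
$$|\nabla\hat P_vf|\le Cv^{-1/2}\e^{-cv}(\hat P_v|f|^{q'})^{1/q'},\qquad v>0.$$
For $v\le1$ this follows from Bismut's formula and H\"older's inequality (see \cite{Wbook}), and for $v\ge1$ from \eqref{eq:heat} and \eqref{eq:heatd}. For $t\ge s$ and smooth $f$, It\^o's formula and \eqref{eq:girs} then give
\begin{align*}
\big|\hE^x[a_0f(X_t)]\big|&=\Big|\int_0^s\hE^x\big[\cE_{[0,v]}\,Z\hat P_{t-v}f(X_v)\big]\dd v\Big|\\
&\le C\e^{-ct}\|f(X_t)\|_{q'}\int_0^s(t-v)^{-1/2}\dd v.
\end{align*}
The last integral is at most $2s/\sqrt t$, and the claim follows by duality.
\end{proof}

\begin{lemma}\label{lem:bil}
Let $A,I,A'$ be adjacent intervals, in this order, with $|I|=\tau\le1$ and $|A|,|A'|\le2\tau$. Let $U$ be a bounded interval containing the $T$-neighborhood of $I$, and let $\Lip(F)\le1$. Then
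$$\big|\hE[F(\Lambda_U)(\cE_A-1)\cE_I(\cE_{A'}-1)]\big|\les\tau\log\frac2\tau\ \min\Big\{\tau,\ T^\eta\tau\Big(\frac h\tau\Big)^{(d-2)/4}+h\Big\}.$$
\end{lemma}

\begin{proof}
We may take $I=[0,\tau]$. Put $a_0:=\cE_A-1$, $a_0':=\cE_{A'}-1$ and, for $j\ge1$,
$$a_j:=\hE[a_0\,|\,X_0,X_{-t_j}],\qquad a_j':=\hE[a_0'\,|\,X_\tau,X_{\tau+t_j}].$$
Lemma \ref{lem:dipole} bounds their $L^q$ norms, conditionally on $X_0$ and on $X_\tau$ respectively, by $C\alpha_j$. In particular,
\begin{equation}\label{eq:tele}
a_0a_0'=\sum_{j\ge1}(a_{j-1}-a_j)\,a'_{j-1}+\sum_{j\ge1}a_j\,(a'_{j-1}-a'_j).
\end{equation}
Consider the $j$-th term of the first sum. Define
$$G_x(\nu):=\hE\big[(a_{j-1}-a_j)\,F(\Lambda_{U\cap(-\infty,0]}+\nu)\,\big|\,X_0=x\big].$$
Clearly $\Lip(G_x)\le C\alpha_{j-1}$. By the Markov property, $a_{j-1}-a_j$ has conditional mean zero given $X_0$ and $(X_t)_{t\le-t_j}$. So we may subtract $F(\Lambda_{U\cap(-\infty,-t_j]}+\nu)$ inside the expectation, and this shows that $\|G_x\|_\infty\le C\alpha_{j-1}t_j$.

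The contribution of this term is
$$\int_M\hE^x\big[G_x(\Lambda_{U\cap[0,\infty)})\,\cE_Ia'_{j-1}\big]\,\mu(\dd x).$$
The variable $\cE_Ia'_{j-1}$ has conditional mean zero given $\cF_\tau$, and its $L^q(\hP^x)$ norm is at most $C\alpha_{j-1}$. Thus the contribution is always $O(\alpha_{j-1}^2t_j)$. If $t_j\le S-1$, Proposition \ref{prop:rearr} shows that it is also
$$O\Big(\alpha_{j-1}^2\big(t_jT^\eta(h/\tau)^{(d-2)/4}+h\big)\Big).$$
After reflecting time about $\tau/2$, the same bounds apply to the second sum in \eqref{eq:tele}. It remains to observe that
$$\sum_{j\ge1}\alpha_{j-1}^2t_j\le C\tau^2\log\frac2\tau,\qquad\sum_{j\ge1}\alpha_{j-1}^2\le C\tau,\qquad\sum_{t_j>S-1}\alpha_{j-1}^2t_j\le C\tau^2\e^{-cS}\les\tau h.\qedhere$$
\end{proof}

\subsection{Estimate on $K(\zeta,T)$}

\begin{proof}[Proof of Proposition \ref{prop:boot}]
Let $t\le\zeta$ and $U:=[-T,t+T]$. Let $\Lip(F)\le1$, and abbreviate $F(\Lambda_U)$ by $F$. By Lemma \ref{lem:cut}, the law of $\Lambda_U$ is within distance $C$ of $\pi_t*\hat\pi_{2T}$ under $\cE_{[0,t]}\hP$, and within distance $C$ of $\hat\pi_t*\hat\pi_{2T}$ under $\hP$. By \eqref{eq:dual}, it suffices to prove
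\begin{equation}\label{eq:goal}
\big|\hE[F\,(\cE_{[0,t]}-1)]\big|\les\zeta\,T^{-\beta+3\eta}\big(1+K(\zeta,T)\big).
\end{equation}
For $\tau\in\{1,\frac12,\frac14,\dots\}$, let $I_j^\tau:=[j\tau,(j+1)\tau]\cap[0,t]$ and
$$Y_\tau:=\sum_{j\ge0}\cE_{I^\tau_{j-1}}(\cE_{I^\tau_j}-1),$$
with $\cE_\emptyset:=1$. Since $\cE$ is multiplicative over adjacent intervals,
\begin{align}
\cE_{[0,t]}-1-Y_1&=\sum_{2\le j<t}(\cE_{[0,j-1]}-1)\,\cE_{I^1_{j-1}}(\cE_{I^1_j}-1),\label{eq:long}\\
Y_{2\tau}-Y_\tau&=\sum_{2\le j<t/\tau}(\cE_{A_j}-1)\,\cE_{I^\tau_{j-1}}(\cE_{I^\tau_j}-1),\label{eq:short}
\end{align}
where $A_j:=I^\tau_{j-2}$ for even $j$, and $A_j:=I^\tau_{j-3}\cup I^\tau_{j-2}$ for odd $j$.

The variable $Y_\tau$ is an It\^o integral against $J$ over $[0,t]$, whose integrand is within $C\sqrt\tau$ of $1$ in $L^2$. Hence $Y_\tau\to J_{[0,t]}$ in $L^2$ as $\tau\to0$. The reflection of time about $t/2$ preserves $\hP$ and $\Lambda_U$, and changes the sign of $J_{[0,t]}$. Therefore
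$$\lim_{\tau\to0}\hE[FY_\tau]=\hE[FJ_{[0,t]}]=0.$$
Summing \eqref{eq:short} over $\tau$ and using Lemma \ref{lem:bil}, we get
$$|\hE[FY_1]|\les\zeta\sum_\tau\log\frac2\tau\ \min\Big\{\tau,\ T^\eta\tau\Big(\frac h\tau\Big)^{(d-2)/4}+h\Big\}\les\zeta\,T^{-\beta+3\eta}.$$
In the last step we used the first entry of the minimum for $\tau<h$. For $h\le\tau\le1$ we used $\tau(h/\tau)^{(d-2)/4}\le\max\{h,h^{(d-2)/4}\}$ and \eqref{eq:h}.

For the $j$-th term of \eqref{eq:long}, define
$$G_x(\nu):=\hE\big[(\cE_{[0,j-1]}-1)\,F(\Lambda_{[-T,j-1]}+\nu)\,\big|\,X_{j-1}=x\big].$$
Read backwards from time $j-1$, this is the difference of the expectations of $F(\cdot+\nu)$ for two processes started at $x$. The first runs with generator $\hat L-Z$ for time $j-1$ and then with $\hat L$ for time $T$. The second runs with $\hat L$ throughout. Hence $\Lip(G_x)\le2$, and Lemma \ref{lem:cut} gives $\|G_x\|_\infty\le C+K(\zeta,T)$. Apply the Markov property at time $j-1$, and then Proposition \ref{prop:rearr} with $\tau=1$ and $a=\cE_{I^1_{j-1}}(\cE_{I^1_j}-1)$. The contribution of the term is
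$$O\big(T^\eta h^{(d-2)/4}(1+K(\zeta,T))+h\big)=O\big(T^{-\beta+2\eta}(1+K(\zeta,T))\big).$$
There are at most $\zeta$ such terms, so \eqref{eq:goal} follows.
\end{proof}

\section{Linearization estimate}\label{sec:lin}

This section is deterministic. Let $g_s(x,y):=\int_s^\infty(\hat p_t(x,y)-1)\,\dd t$ and, for a probability measure $\nu$ on $M$, put
$$f_{\nu,s}:=\int_Mg_s(\cdot,y)\,\nu(\dd y),\qquad u_{\nu,s}:=\int_M\hat p_s(\cdot,y)\,\nu(\dd y)=1-\hat Lf_{\nu,s}.$$
For $r\in(0,1/2]$, consider the convex set of probability measures
$$\cG_r:=\{\nu:\ \|\nabla f_{\nu,r^2}\|_\infty\le r\}.$$

\begin{proposition}\label{prop:lin}
On $\cG_r$, with the total variation norm, the function $\W_2^2(\cdot,\mu)$ is $Cr$-Lipschitz, and
$$R(\nu):=\W_2^2(\nu,\mu)-\nu(f_{\nu,r^2})$$
is $Cr^2\log(1/r)$-Lipschitz.
\end{proposition}

We first record three consequences of $\nu\in\cG_r$:
\begin{gather}
\|\nabla f_{\nu,s}\|_\infty\le Cr\quad(r^2\le s\le1),\qquad\|u_{\nu,s}\|_\infty\le C\quad(s\ge2r^2),\label{eq:G1}\\
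|\nu(\chi)-\mu(\chi)|\le r\mu(|\nabla\chi|)+\int_0^{r^2}\nu(\hat P_t|\hat L\chi|)\,\dd t,\qquad\chi\in C^\infty(M).\label{eq:G2}
\end{gather}
The first follows from $f_{\nu,s}=\hat P_{s-r^2}f_{\nu,r^2}$ and $\|\nabla\hat P_tf\|_\infty\le\e^{Ct}\|\nabla f\|_\infty$. For the other two, use the identity
$$\nu(\hat P_{r^2}\chi)-\mu(\chi)=\mu(\langle\nabla\chi,\nabla f_{\nu,r^2}\rangle).$$
It gives \eqref{eq:G2} directly, and it gives the bound on $u_{\nu,s}(z)$ on taking $\chi=\hat p_{s-r^2}(z,\cdot)$ and using \eqref{eq:heatd}.

By Kantorovich duality and McCann's theorem \cite{Mc}, there are Lipschitz functions $\varphi,\psi$ such that $\frac12\W_2^2(\nu,\mu)=\nu(\varphi)-\mu(\psi)$ and
$$\varphi(y)=\min_x\{\psi(x)+\tfrac12\rho(x,y)^2\},\qquad\psi(x)=\max_y\{\varphi(y)-\tfrac12\rho(x,y)^2\}.$$
At each point $x$ where $\psi$ is differentiable, the maximum is attained at $y=\exp_x\nabla\psi(x)$, and $\rho(x,y)=|\nabla\psi(x)|$. The map $\exp\nabla\psi$ transports $\mu$ optimally to $\nu$. Write $b:=\|\nabla\psi\|_\infty$.

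\begin{lemma}\label{lem:taylor}
Let $s\in(0,1]$ and $b\le C_0\sqrt s$. Then $\omega_s:=f_{\nu,s}-\hat P_s\psi+\mu(\psi)$ satisfies
$$\|\omega_s\|_\infty\le Cb^2\log(2/s),\qquad\|\nabla\omega_s\|_\infty\le Cb^2/\sqrt s,$$
where $C$ also depends on $C_0$.
\end{lemma}

\begin{proof}
Since $\mu(g_s(z,\cdot))=0$ and $-\hat Lg_s(z,\cdot)=\hat p_s(z,\cdot)-1$,
$$\omega_s(z)=\int_M\Big(g_s(z,\exp_x\nabla\psi(x))-g_s(z,x)-\langle\nabla_xg_s(z,x),\nabla\psi(x)\rangle\Big)\mu(\dd x).$$
Taylor's formula along geodesics and \eqref{eq:heatd} give, for $i=0,1$,
$$|\nabla^i\omega_s(z)|\le b^2\int_s^\infty\!\!\int_M\sup_{\rho(x,y)\le b}|\nabla_z^i\nabla_y^2\hat p_t(z,y)|\,\mu(\dd x)\,\dd t\le Cb^2\int_s^\infty t^{-1-i/2}\e^{-ct}\dd t.\qedhere$$
\end{proof}

The next lemma uses the theorem of J\"orgens, Calabi and Pogorelov in its form for Alexandrov solutions \cite[Section 4.3]{F}: a convex function $\Phi:\R^d\to\R$ with $|\partial\Phi(A)|=|A|$ for every Borel set $A$ is a quadratic polynomial.

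\begin{lemma}\label{lem:disp}
If $\nu\in\cG_r$, then $b\le Cr$.
\end{lemma}

\begin{proof}
Suppose that $\nu_n\in\cG_{r_n}$ and $b_n/r_n\to\infty$. Since $b_n\le\mathrm{diam}\,M$, we have $r_n\to0$, and \eqref{eq:G2} shows that $\nu_n\to\mu$ weakly. Thus $\|\nabla\psi_n\|_{L^2(\mu)}=\W_2(\nu_n,\mu)\to0$. The $\psi_n$ are uniformly Lipschitz, so $\osc\psi_n\to0$. As $\varphi_n\le\psi_n$, we have $b_n^2/2\le\osc\psi_n$, and hence $b_n\to0$.

Choose points of differentiability $x_n$ with $|\nabla\psi_n(x_n)|\ge b_n/2$, and use the coordinates $v\mapsto\exp_{x_n}(b_nv)$, $v\in\R^d$. Along a subsequence, the functions $b_n^{-2}(\psi_n-\psi_n(x_n))$ converge locally uniformly in these coordinates to a $1$-Lipschitz function $\Psi$. Also, the optimal plans, multiplied by $\e^{-V(x_n)}b_n^{-d}$, converge vaguely to a measure $\gamma$ on $\{(v,w):|v-w|\le1\}$.

The first marginal of $\gamma$ is Lebesgue measure. We claim that the second is too. Let $\chi_n$ be given in the above coordinates by a fixed $\chi\in C_c^\infty(\R^d)$. Then $\mu(|\nabla\chi_n|)\le C_\chi b_n^{d-1}$, and $|\hat L\chi_n|\le C_\chi b_n^{d-2}\hat p_{b_n^2}(x_n,\cdot)$ by \eqref{eq:heat}. So \eqref{eq:G2} and \eqref{eq:G1} give
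$$|\nu_n(\chi_n)-\mu(\chi_n)|\le C_\chi r_nb_n^{d-1}+C_\chi b_n^{d-2}\int_0^{r_n^2}u_{\nu_n,b_n^2+t}(x_n)\,\dd t=o(b_n^d),$$
which proves the claim.

Whenever $y=\exp_x\nabla\psi_n(x)$, we have
\begin{equation}\label{eq:supp}
\psi_n(x')+\tfrac12\rho(x',y)^2\ge\psi_n(x)+\tfrac12\rho(x,y)^2,\qquad x'\in M.
\end{equation}
Put $\Phi(v):=\Psi(v)+|v|^2/2$. In the limit, \eqref{eq:supp} gives $\Phi(v')\ge\Phi(v)+\langle w,v'-v\rangle$ for all $v'$ and all $(v,w)\in\mathrm{supp}\,\gamma$. Every $v$ occurs in such a pair, so $\Phi$ is convex and $\mathrm{supp}\,\gamma\subset\partial\Phi$. Almost every $w$ belongs to $\partial\Phi(v)$ for at most one $v$. Consequently, for Borel $A$,
$$|\partial\Phi(A)|=\gamma(\R^d\times\partial\Phi(A))=\gamma(A\times\R^d)=|A|.$$
Thus $\Phi$ is quadratic. Since $\Psi$ is Lipschitz and vanishes at $0$, it follows that $\Psi(v)=\langle\xi,v\rangle$ for some $\xi$. Passing to the limit in \eqref{eq:supp} at $x=x_n$ shows that $|\xi|\ge1/2$.

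Now fix $t\ge1$. By Lemma \ref{lem:taylor} with $C_0=1$ and \eqref{eq:G1},
$$\|\nabla\hat P_{tb_n^2}\psi_n\|_\infty\le Cr_n+Cb_n/\sqrt t$$
for large $n$. In our coordinates, the diffusion at time $tb_n^2$ converges in law to the Euclidean one at time $t$, and its rescaled displacement has bounded second moments. Hence $b_n^{-2}(\hat P_{tb_n^2}\psi_n-\psi_n(x_n))$ converges pointwise to $\e^{t\Delta}\Psi=\Psi$. We conclude that $|\xi|\le C/\sqrt t$, which is a contradiction for large $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
Let $\nu,\nu'\in\cG_r$, and let $\varphi,\psi$ be the potentials for $\nu$. They are admissible in the dual problem for $\nu'$, so
\begin{equation}\label{eq:sub}
\W_2^2(\nu,\mu)-\W_2^2(\nu',\mu)\le2(\nu-\nu')(\varphi).
\end{equation}
We have $0\le\psi-\varphi\le b^2/2$ and $\|\hat P_{r^2}\psi-\psi\|_\infty\le Cbr$. By Lemmas \ref{lem:disp} and \ref{lem:taylor},
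$$\osc\varphi\le Cr,\qquad\osc(\varphi-f_{\nu,r^2})\le Cr^2\log(1/r).$$
The first bound and \eqref{eq:sub} give the first assertion. Next, by the symmetry of $g_{r^2}$,
$$\nu(f_{\nu,r^2})-\nu'(f_{\nu',r^2})=2(\nu-\nu')(f_{\nu,r^2})-\iint g_{r^2}\,\dd(\nu-\nu')^{\otimes2}.$$
Subtracting this from \eqref{eq:sub} yields
$$R(\nu)-R(\nu')\le Cr^2\log(1/r)\,\|\nu-\nu'\|+\|g_{r^2}\|_\infty\|\nu-\nu'\|^2.$$
The segment from $\nu$ to $\nu'$ lies in $\cG_r$. Dividing it into $n$ equal parts and letting $n\to\infty$ removes the last term.
\end{proof}

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{sec:proofs}

We use two results of \cite{TWZ}. The first is \cite[Proposition 2.2]{TWZ}: uniformly in $i$,
\begin{equation}\label{eq:var0}
T\,\E[\mu_T(\phi_i)^2]=\frac2{\lambda_i}-\frac{2\V(Z\phi_i)}{\lambda_i^2}+O\Big(\frac1{\lambda_iT}\Big).
\end{equation}
Comparing it with the case $Z=0$ gives
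\begin{equation}\label{eq:var}
(\hE-\E)[\mu_T(\phi_i)^2]=\frac{2\V(Z\phi_i)}{\lambda_i^2T}+O\Big(\frac1{\lambda_iT^2}\Big).
\end{equation}
The second is \cite[Lemma 2.6]{TWZ}: for $d\ge3$, either stationary diffusion, centered $f\in L^{d/2}(\mu)$ and $\xi>0$,
\begin{equation}\label{eq:bern}
\PP(|\mu_T(f)|>\xi)\le2\exp\Big(-\frac{cT\xi^2}{\mu(f(-\hat L)^{-1}f)+\xi\|f\|_{d/2}}\Big).
\end{equation}
We also use Weyl's law, in the form $\#\{i:\lambda_i\le\lambda\}\le C\lambda^{d/2}$, and its local version
\begin{equation}\label{eq:weyl}
\lim_{\lambda\to\infty}\lambda^{-d/2-1}\sum_{\lambda_i\le\lambda}\|Z\phi_i\|_2^2=c_d\int_M|Z|^2\dd\vol,\qquad c_d>0.
\end{equation}
The latter follows from Karamata's theorem and the small time asymptotics
$$Z_xZ_y\hat p_t(x,y)\big|_{y=x}=\frac{|Z(x)|^2\e^{-V(x)}+o(1)}{2t(4\pi t)^{d/2}}.$$

\begin{lemma}\label{lem:V}
We have $0\le\V(Z\phi_i)\le\|Z\|_\infty^2$, and $\sum_{\lambda_i\le\lambda}\V(Z\phi_i)\ge c\lambda^{d/2}$ for large $\lambda$. In particular $\mathsf g(L)>0$, and $\mathsf g(L)<\infty$ if and only if $d\le5$.
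\end{lemma}

\begin{proof}
Let $f_i:=(-L)^{-1}Z\phi_i$. Since $Z$ is antisymmetric in $L^2(\mu)$,
$$\|\nabla f_i\|_2^2=\V(Z\phi_i)=-\mu(\phi_iZf_i)\le\|Z\|_\infty\|\nabla f_i\|_2,$$
which gives the first claim. By elliptic regularity,
$$\|Z\phi_i\|_2^2=\mu\big((-Lf_i)Z\phi_i\big)\le C\|\nabla f_i\|_2\|Z\phi_i\|_{H^1}\le C\lambda_i\V(Z\phi_i)^{1/2}.$$
So \eqref{eq:weyl} implies $\sum_{\lambda_i\le\lambda}\V(Z\phi_i)^{1/2}\ge c\lambda^{d/2}$. The second claim follows from the Cauchy--Schwarz inequality and Weyl's law, and the last by summation by parts.
\end{proof}

For $d\ge4$ and $0<\eta<1/(d-2)$, set $r:=T^{-1/(d-2)+\eta}$. Then $Tr^{d-2}\ge T^{2\eta}$.

\begin{lemma}\label{lem:good}
Let $d\ge4$. For either generator and any initial law, the probability that $\mu_T\notin\cG_r$ is $O(\exp(-T^\eta))$.
\end{lemma}

\begin{proof}
Suppose first that $X$ is stationary. For a unit vector $v\in T_zM$, the function $f:=\langle\nabla_zg_{r^2}(z,\cdot),v\rangle$ is centered, and $|f|\le C(r+\rho(z,\cdot))^{1-d}$ by \eqref{eq:heatd}. With the Sobolev inequality, this gives
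$$\|f\|_{d/2}\le Cr^{3-d},\qquad\mu(f(-\hat L)^{-1}f)\le C\|f\|_{2d/(d+2)}^2\le Cr^{4-d}(\log T)^2.$$
Applying \eqref{eq:bern} to an orthonormal basis of $T_zM$, we find
$$\PP\big(|\nabla f_{\mu_T,r^2}(z)|>r/4\big)\le C\exp\big(-cT^{2\eta}/(\log T)^2\big).$$
We always have $\|\nabla^2f_{\mu_T,r^2}\|_\infty\le Cr^{-d}$. A union bound over a net of mesh $cr^{d+1}$ shows that $\|\nabla f_{\mu_T,r^2}\|_\infty\le r/2$ outside an event of probability $O(\exp(-T^{3\eta/2}))$.

For a general initial law, the law of $(X_{r^2+t})_{t\ge0}$ has density at most $Cr^{-d}$ with respect to the stationary one. Shifting time by $r^2$ changes $\nabla f_{\mu_T,r^2}$ by at most $Cr^{3-d}/T$, which is less than $r/2$ for large $T$.
\end{proof}

Let $H$ be a Borel function of probability measures that is bounded by a fixed power of $T$ and is $\kappa$-Lipschitz on $\cG_r$. By the definition of $D_T$ and Lemmas \ref{lem:cut} and \ref{lem:good},
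\begin{equation}\label{eq:transfer}
\begin{gathered}
|(\hE-\E)[H(\mu_T)]|\le\kappa D_T+O(T^{-10}),\\
|(\hE^x-\hE)[H(\mu_T)]|+|(\E^y-\E)[H(\mu_T)]|\les\kappa/T+T^{-10}.
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
For $d\ge3$, the upper bound is Theorem \ref{T3}. For $d\le2$, apply that theorem to the product of $M$ with a flat torus of dimension $3-d$, and project onto $M$. Projection does not increase the total variation norm.

For the lower bound, choose $i$ with $\V(Z\phi_i)>0$. By the central limit theorem for ergodic diffusions and \eqref{eq:var0}, $\sqrt T\mu_T(\phi_i)$ has centered Gaussian limits with different variances under the two laws, and its second moments are bounded. Hence
$$\|\phi_i\|_\infty D_T\ge(\hE-\E)\big[|\mu_T(\phi_i)|\big]\ge cT^{-1/2}$$
for large $T$. This settles the case $d\le6$.

For $d\ge7$, take
$$H(\nu):=\nu(u_{\nu,2r^2})=1+\sum_i\e^{-2r^2\lambda_i}\nu(\phi_i)^2.$$
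Since $H(\nu)-H(\nu')=(\nu-\nu')(u_{\nu,2r^2}+u_{\nu',2r^2})$, the function $H$ is $C$-Lipschitz on $\cG_r$ by \eqref{eq:G1}. By \eqref{eq:var}, Weyl's law and Lemma \ref{lem:V} with $\lambda=r^{-2}$,
$$(\hE-\E)[H(\mu_T)]\ge\frac{cr^{4-d}}T-\frac{Cr^{2-d}}{T^2}\ge cT^{-2/(d-2)-(d-4)\eta}$$
for large $T$. As $\eta$ is arbitrarily small, \eqref{eq:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We use Proposition \ref{prop:lin} and \eqref{eq:transfer} twice. With $H=\W_2^2(\cdot,\mu)$, they show that replacing both starting points by stationary laws changes $\Gamma_T(x,y)$ by $O(r/T)$. With $H=R$, they combine with Theorem \ref{T1} to give
$$|(\hE-\E)[R(\mu_T)]|\les r^2T^{-\beta+\eta}\log T.$$
The remaining part of the cost is
$$\mu_T(f_{\mu_T,r^2})=\sum_i\e^{-r^2\lambda_i}\lambda_i^{-1}\mu_T(\phi_i)^2,$$
to which we apply \eqref{eq:var}. By Weyl's law, the errors add up to $O(T^{-2}r^{4-d}\log T)$, which is $O(r/T)$. Also $r/T\le r^2T^{-\beta}$, because $r\ge T^{-1/2}$. Therefore, uniformly in $x$ and $y$,
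\begin{equation}\label{eq:final}
\Gamma_T(x,y)=\frac2T\sum_{i=1}^\infty\e^{-r^2\lambda_i}\frac{\V(Z\phi_i)}{\lambda_i^3}+O\big(T^{-2/(d-2)-\beta+4\eta}\big).
\end{equation}
The exponent $2/(d-2)+\beta$ equals $3/2$ for $d=4$, $7/6$ for $d=5$, and $4/(d-2)$ for $d\ge6$.

By Lemma \ref{lem:V}, the numbers $\V(Z\phi_i)$ are bounded. If $d\in\{4,5\}$, Weyl's law gives $\sum_i(1-\e^{-r^2\lambda_i})\lambda_i^{-3}\le Cr$, so the first term in \eqref{eq:final} is $\mathsf g(L)/T+O(r/T)$. If $d\ge6$, that term is
$$O(T^{-1}r^{6-d}\log T)=O(T^{-4/(d-2)}\log T).$$
Since $\eta$ is arbitrarily small, the theorem follows.
\end{proof}

\begin{remark}\label{rem:six}
For $d=6$, the sum in \eqref{eq:final} grows logarithmically. Its principal symbol suggests the following analogue of \eqref{eq:TWZ}:
$$\lim_{T\to\infty}\frac T{\log T}\,\Gamma_T(x,y)=\frac1{768\pi^3}\int_M|Z|^2\,\dd\vol.$$
We do not prove this. The error in \eqref{eq:final} is too large, by an arbitrarily small power of $T$.
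\end{remark}

\end{document}
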